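# The Optimal Collision Rate of Multilinear Hyperplane Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilinear hyperplane hashing takes the sign of a product of $m$ independent Gaussian projections, with $m$ even. A point at angle $\alpha$ from the query hyperplane then collides with it with probability $\frac12-\frac12(2\alpha/\pi)^m$. We determine how far the base $2\alpha/\pi$ can be reduced when the query bit is the flipped bit of the normal vector. The answer is $\tan(\alpha/2)$, at every angle. The main theorem says that the sign of any nonzero polynomial of degree at most $m$, in any number of variables, has Gaussian noise stability at least $\tan^m(\alpha/2)$ at correlation $\sin\alpha$. A multilinear function whose projections lie in one random plane attains this bound within a factor $2\sqrt{m+1}$, and needs only two inner products per bit. When the data dimension grows faster than $m$, the same rate is optimal among arbitrary distributions of projection vectors, including learnt ones.

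## 1. Introduction

Hyperplane hashing assigns binary codes to points and hyperplanes so that nearby pairs tend to receive equal codes. Jain et al. [3] introduced it to speed up margin-based active learning. Later designs competed on the probability that one bit collides. Bilinear hashing [8] uses a product of two projections. The multilinear hashing (MH) of Liu et al. [9] uses $m$ projections, and its collision probability approaches $1/2$ exponentially in $m$.

This leaves open whether the exponential rate is the best available at order $m$. The projections could be correlated or learnt, or their product could be replaced by another polynomial of degree $m$. In Gaussian analysis, the question asks for the least noise stability of a polynomial threshold function. The earlier bounds that we know are either sharp only for very small noise or lose a factor exponential in $m$.

We settle the rate. First, *we construct a planar multilinear hash function whose base is $\tan(\alpha/2)$*, which is smaller than $2\alpha/\pi$ for all $0<\alpha<\pi/2$. Second, *we prove that no polynomial of degree $m$, in any number of Gaussian projections, has a smaller base*. Writing $S_P(\alpha)$ for the noise stability of $\operatorname{sgn}P$ at correlation $\sin\alpha$, the two results give

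$$\tan^m\frac\alpha2\ \le\ \inf_{P\ne0,\ \deg P\le m}S_P(\alpha)\ \le\ 2\sqrt{m+1}\,\tan^m\frac\alpha2\tag{1}$$

for all $m\ge1$ and $0\le\alpha\le\pi/2$. Third, *we extend the limitation to arbitrary projection vectors in high dimension*. These results concern the collision probability, which is the quantity that [9] improves. We make no claim about the exponent of the query time.

Section 2 reduces the hashing question to noise stability. Section 3 reviews earlier work and presents the construction. Section 4 proves the lower bound, Section 5 compares the bounds, and Section 6 concludes.

## 2. Problem Formulation

Let $x,w\in\mathbb R^d$ be unit vectors, and let $\mathcal P_w$ be the hyperplane through the origin with normal $w$. The angle distance $\alpha_{w,x}\in[0,\pi/2]$ is defined by $\sin\alpha_{w,x}=|w^{\mathrm T}x|$. We set $\operatorname{sgn}0=1$. As in [9], a function $h$ encodes the point by $h(x)$ and the query by $h(\mathcal P_w)=-h(w)$.

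**Definition 1** *Let $P$ be a nonzero even real polynomial of degree at most $m$ in $k$ variables. The associated hash function of order $m$ is $h_P(x)=\operatorname{sgn}P(Gx)$, where $G\in\mathbb R^{k\times d}$ has independent standard Gaussian entries.*

Evenness makes the code independent of the orientation of $w$. MH is the case $P(y)=y_1\cdots y_m$. Other products of linear forms give multilinear functions with correlated projections.

For an angle $\alpha$ we write

$$t=\sin\alpha,\qquad s=\cos\alpha,\qquad q=\tan\frac\alpha2=\frac t{1+s},\qquad\text{so that}\quad t=\frac{2q}{1+q^2}.$$

**Definition 2** *For any nonzero real polynomial $P$ on $\mathbb R^k$, even or not, let*

$$S_P(\alpha)=\mathbf E\big[\operatorname{sgn}P(X)\,\operatorname{sgn}P(tX+sY)\big],$$

*where $X,Y$ are independent standard Gaussian vectors in $\mathbb R^k$.*

The vectors $Gw$ and $Gx$ are standard Gaussian with correlation $w^{\mathrm T}x$. For even $P$ it follows that

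$$\Pr[h_P(\mathcal P_w)=h_P(x)]=\tfrac12-\tfrac12S_P(\alpha_{w,x}).\tag{2}$$

Let $H_\kappa$, $\kappa\in\mathbb N^k$, be the orthonormal Hermite polynomials, and expand $f=\operatorname{sgn}P$ as $\sum_\kappa f_\kappa H_\kappa$. The standard formula [10, Ch. 11] is

$$S_P(\alpha)=\sum_\kappa t^{|\kappa|}f_\kappa^2,\qquad\sum_\kappa f_\kappa^2=1.\tag{3}$$

Thus the collision probability never exceeds $1/2$, and it decreases strictly with the angle unless $f$ is almost everywhere constant. Raising it amounts to lowering $S_P$. Since (3) is continuous in $\alpha$, all proofs may assume $0<\alpha<\pi/2$.

## 3. Planar Multilinear Hashing

### 3.1. Related Work

**Hyperplane hashing:** Table 1 lists the families of [3, 8, 9] together with our results.

Table 1. Collision probabilities at angle $\alpha$, and time to evaluate one function directly ($m$ even).

| Family | Collision probability | Time |
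|---|---|---|
| Angle hash [3] | $\frac14-\alpha^2/\pi^2$ | $O(d)$ |
| Embedding hash [3] | $\frac1\pi\arccos(\sin^2\alpha)$ | $O(d^2)$ |
| Bilinear hash [8] | $\frac12-\frac12(2\alpha/\pi)^2$ | $O(d)$ |
| MH [9] | $\frac12-\frac12(2\alpha/\pi)^m$ | $O(md)$ |
| Planar MH (Theorem 1) | $\ge\frac12-\sqrt{m+1}\tan^m(\alpha/2)$ | $O(d+\log m)$ |
| Any $h_P$ of order $m$ (Theorem 2) | $\le\frac12-\frac12\tan^m(\alpha/2)$ | |

**Small noise:** Put $\theta=\pi/2-\alpha$. Kane [4] proved $S_P(\alpha)\ge1-2m\theta/\pi$ by counting the zeros of $P$ on the ellipse $X\cos\phi+Y\sin\phi$. This is sharp to first order as $\theta\to0$, where it is stronger than (1). It is vacuous for $\theta\ge\pi/(2m)$, although Jensen's inequality in (3) extends it to $S_P\ge e^{-O(m^2\theta^2)}$ for $1/m\le\theta\le1$.

**Moment comparison:** Following Gotsman and Linial [2], one can test $\operatorname{sgn}P$ against $P$ itself. This gives $S_P(\alpha)\ge t^m\|P\|_1^2/\|P\|_2^2$, which is at least $(t/e^2)^m$ by hypercontractivity [10, Ch. 9]. Sharper moment comparisons on Gaussian chaos are studied in [7, 11]. No improvement of the moment constant can yield (1) by this route. For $P=\operatorname{Im}(y_1+iy_2)^m$, the expression $t^m\|P\|_1^2/\|P\|_2^2$ has order $\sqrt m\,(t/2)^m$, and $t/2<q$.

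At $\theta=m^{-1/2}$, both approaches give only $S_P\ge e^{-O(m)}$. By (1), the true infimum there is $e^{-(1+o(1))\sqrt m}$.

**Borrowed tools:** We use a complexification of Kane's ellipse and the orthogonality of Hermite polynomials in the complex plane, due to van Eijndhoven and Meyers [1]. Jensen measures, Christoffel–Darboux kernels and the tensor power trick are standard. We recall the idea of grading polynomials by degree under the weight $|P|$ from work by OpenAI on average sensitivity over the Boolean cube. That attribution is from memory, and no result of that work is used. Partitions of a random plane into equal sectors have been studied for point queries [6].

### 3.2. Random Planar Hashing

**Definition 3** *Let $m$ be even and let $g_1,g_2\sim\mathcal N(0,I_d)$ be independent. The planar multilinear hash function is*

$$h(x)=\operatorname{sgn}(u_1^{\mathrm T}x\cdots u_m^{\mathrm T}x),\qquad u_l=g_1\cos\frac{\pi l}m+g_2\sin\frac{\pi l}m.$$

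Each $u_l$ is standard Gaussian, as in MH. The product vanishes on $m$ equally spaced lines in the plane of $(g_1^{\mathrm T}x,g_2^{\mathrm T}x)$, and is a constant multiple of

$$P_m(y_1,y_2)=\operatorname{Im}(y_1+iy_2)^m.$$

A bit can therefore be computed from two inner products by repeated squaring. We analyse $P_m$ for all $m\ge1$. The exact formula in the next proof is classical, and we derive it for completeness.

**Lemma 1** *Let $\vartheta,\vartheta'$ be the polar angles of $X$ and $tX+sY$ in $\mathbb R^2$. For $n\ge1$,*

$$0\le C_n:=\mathbf E\,e^{in(\vartheta-\vartheta')}\le\sqrt{\pi(n+1)/2}\ q^n.$$

**Proof** Put $Z=(X_1+iX_2)/\sqrt2$, so that $|Z|^2$ is a standard exponential variable. With $L_j^{(n)}$ the Laguerre polynomials, the functions

$$\sqrt{j!/(n+j)!}\;Z^nL_j^{(n)}(|Z|^2),\qquad j\ge0,$$

form an orthonormal basis for the functions $e^{in\vartheta}\varphi(|Z|)$. The $j$-th one lies in Hermite level $n+2j$. The generating function $\sum_jL_j^{(n)}(v)\lambda^j=(1-\lambda)^{-n-1}e^{-v\lambda/(1-\lambda)}$ gives

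$$\int_0^\infty v^{n/2}L_j^{(n)}(v)e^{-v}dv=\Gamma(1+\tfrac n2)\frac{(n/2)_j}{j!},$$

where $(\cdot)_j$ is the rising factorial. Expanding $e^{in\vartheta}$ in this basis, we obtain

$$C_n=\Gamma(1+\tfrac n2)^2\sum_{j\ge0}\frac{(n/2)_j^2\,t^{n+2j}}{j!\,(n+j)!}=\frac n2\int_0^1\left(\frac{t^2u(1-u)}{1-t^2u}\right)^{n/2}\frac{du}u.\tag{4}$$

The second equality follows by expanding $(1-t^2u)^{-n/2}$ and integrating term by term.

Substitute $y=(1+s)u\in[0,2]$. Then

$$\frac{t^2u(1-u)}{1-t^2u}=q^2\left(1-\frac{(1-y)^2}{1-t^2u}\right)\le q^2y(2-y).$$

The beta integral and the duplication formula now give

$$C_n\le q^n\,\frac n2\int_0^2\big(y(2-y)\big)^{n/2}\frac{dy}y=q^n\sqrt\pi\,\frac{\Gamma(\frac n2+1)}{\Gamma(\frac{n+1}2)}.$$

Finally, $\Gamma(v+\frac12)\le\sqrt v\,\Gamma(v)$ by log-convexity. □

**Theorem 1** *For all $m\ge1$ and $0\le\alpha\le\pi/2$,*

$$S_{P_m}(\alpha)\le2\sqrt{m+1}\,\tan^m(\alpha/2).$$

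*Hence, for even $m$, planar multilinear hashing has collision probability at least $\frac12-\sqrt{m+1}\tan^m(\alpha/2)$ at angle $\alpha$.*

**Proof** In $L^2$ we have $\operatorname{sgn}\sin m\vartheta=\frac4\pi\sum_{j\text{ odd}}j^{-1}\sin jm\vartheta$. The law of $(\vartheta,\vartheta')$ is invariant under a common rotation, so different frequencies are uncorrelated. Thus

$$S_{P_m}(\alpha)=\frac8{\pi^2}\sum_{j\text{ odd}}\frac{C_{jm}}{j^2}\le\frac8{\pi^2}\sqrt{\frac{\pi(m+1)}2}\ q^m\sum_{j\text{ odd}}j^{-3/2}.\tag{5}$$

The last sum is less than $1.7$, and $\frac8{\pi^2}\sqrt{\pi/2}<1.02$. The collision bound follows from (2). □

By strict convexity of the tangent, $\tan(\alpha/2)<2\alpha/\pi$ on $(0,\pi/2)$. At each such angle, the gap to $1/2$ is therefore exponentially smaller than that of MH as $m$ grows.

## 4. Limits of Polynomial Hash Functions

To bound $S_P$ from below, we test $\operatorname{sgn}P$ against $P$ times a nonnegative multiplier. The cost of a test function is a norm over complex space. We first bound this norm by an integral over pairs of real points, and then choose a multiplier for which that integral is known exactly.

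### 4.1. From Complex Points to Real Pairs

Put

$$c=\frac{2q^2}{1-q^2},\qquad d\sigma(y)=(2\pi)^{-k/2}e^{-(1+c)|y|^2/2}\,dy.$$

For $a\in\mathbb C\setminus\{0\}$ define

$$z(a)=\frac{a+a^{-1}}2X+\frac{a-a^{-1}}{2i}Y,\qquad\zeta=z(\sqrt q)=\frac{1+q}{2\sqrt q}X+i\,\frac{1-q}{2\sqrt q}Y.$$

On the unit circle, $z(e^{i\phi})=X\cos\phi+Y\sin\phi$ is real. For complex vectors, $y\cdot y'=\sum_jy_jy_j'$ denotes the bilinear product.

**Lemma 2** *Let $f=\operatorname{sgn}P$, and let $g(y)=Q(y)e^{-c\,y\cdot y/2}$ for a real polynomial $Q$. Then*

$$|\mathbf E f(X)g(X)|^2\le S_P(\alpha)\ \mathbf E|g(\zeta)|^2.\tag{6}$$

**Proof** The coordinates of $\zeta$ are independent, with $\mathbf E\zeta_j^2=1$ and $\mathbf E|\zeta_j|^2=1/t$. So for $u,v\in\mathbb R^k$,

$$\mathbf E\big[e^{u\cdot\zeta-|u|^2/2}\,e^{v\cdot\bar\zeta-|v|^2/2}\big]=e^{u\cdot v/t}.$$

Comparing coefficients shows that the variables $H_\kappa(\zeta)$ are orthogonal, with squared norms $t^{-|\kappa|}$. A complex polynomial $p=\sum p_\kappa H_\kappa$ therefore has $\mathbf E|p(\zeta)|^2=\sum t^{-|\kappa|}|p_\kappa|^2$. By (3) and Cauchy–Schwarz, (6) holds with $p$ in place of $g$.

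It remains to show that $g$ is a limit of polynomials in the norm $\|p(X)\|_2+\|p(\zeta)\|_2$. Each function $e^{i\xi\cdot y}$, $\xi\in\mathbb R^k$, is the limit of its Taylor polynomials in this norm, and its norm equals

$$1+\exp\Big(\tfrac{(1-q)^2}{4q}|\xi|^2\Big).$$

Fourier inversion gives $g(y)=\int\tilde Q(\xi)e^{-|\xi|^2/(2c)}e^{i\xi\cdot y}d\xi$ on $\mathbb C^k$, for a polynomial $\tilde Q$. Since $\frac1{2c}=\frac{1-q^2}{4q^2}>\frac{(1-q)^2}{4q}$, this integral converges absolutely in the norm. Hence $g$ lies in the closure of the polynomials. □

**Lemma 3** *There is a probability measure $\omega$ on pairs $(a,b)$ of complex numbers with $|a|=|b|=1$ and $a^2\ne b^2$ such that:*

1. *$\ln|R(\sqrt q,\sqrt q)|\le\int\ln|R(a,b)|\,d\omega$ for every complex polynomial $R$;*
2. *$\int a^2d\omega=\int b^2d\omega=q$;*
3. *$\int\ln\frac{|a^2-b^2|}2\,d\omega=\ln(1-q^2)$.*

**Proof** The map $B(\lambda)=(q+\lambda)/(1+q\lambda)$ preserves the unit disc and the unit circle, and its only zero is $-q$. Let $\Lambda_\tau$ be planar Brownian motion started at $0$ and stopped on the unit circle. Almost surely it avoids $\pm q$. So $B(\Lambda_\tau)$ and $B(-\Lambda_\tau)$ have unique continuous square roots $a_\tau,b_\tau$ with $a_0=b_0=\sqrt q$. Let $\omega$ be the law of their final values.

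Locally along the path, $R(a_\tau,b_\tau)$ is a holomorphic function of $\Lambda_\tau$. For holomorphic $\varphi$ and $\varepsilon>0$, the function $\ln(\varepsilon+|\varphi|^2)$ is smooth and subharmonic. By Itô's formula, $\ln(\varepsilon+|R(a_\tau,b_\tau)|^2)$ is a local submartingale. It is bounded because $|a_\tau|,|b_\tau|\le1$. Optional stopping, followed by monotone convergence as $\varepsilon\downarrow0$, proves the first claim.

Under $\omega$ we have $(a^2,b^2)=(B(\lambda),B(-\lambda))$ with $\lambda$ uniform on the circle. The second claim is thus the mean value property of $B$. Moreover,

$$\frac{B(\lambda)-B(-\lambda)}2=\frac{(1-q^2)\lambda}{1-q^2\lambda^2}.$$

This is nonzero on the circle, where $\ln|1-q^2\lambda^2|$ has mean zero. The third claim follows. □

**Lemma 4** *Let $F(y,y')$ be a polynomial on $\mathbb C^k\times\mathbb C^k$ of degree at most $N$ in $y$ and at most $N$ in $y'$. Then*

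$$\mathbf E\big|F(\zeta,\zeta)\,e^{-c\,\zeta\cdot\zeta}\big|\le q^{-N}(1-q^2)^{-k}\iint_{\mathbb R^k\times\mathbb R^k}|F|\,d\sigma\,d\sigma.$$

**Proof** Fix $X,Y\in\mathbb R^k$. The function $a^Nb^NF(z(a),z(b))$ is a polynomial in $(a,b)$. The first claim of Lemma 3 gives

$$q^N|F(\zeta,\zeta)|\le\exp\int\ln|F(z(a),z(b))|\,d\omega.\tag{7}$$

For $|a|=1$,

$$|z(a)|^2=\frac{|X|^2+|Y|^2}2+\frac{|X|^2-|Y|^2}2\operatorname{Re}a^2+(X\cdot Y)\operatorname{Im}a^2.$$

Using the second claim of Lemma 3 and $1+c=(1+q^2)/(1-q^2)$, we get

$$\begin{aligned}\frac{1+c}2\int\big(|z(a)|^2+|z(b)|^2\big)d\omega&=\frac{1+q^2}{2(1-q)}|X|^2+\frac{1+q^2}{2(1+q)}|Y|^2\\&=\frac{|X|^2+|Y|^2}2+c\operatorname{Re}(\zeta\cdot\zeta).\end{aligned}\tag{8}$$

Define

$$\Psi(y,y')=(2\pi)^{-k}|F(y,y')|\,e^{-(1+c)(|y|^2+|y'|^2)/2},\qquad J(a,b)=\Big(\frac{|a^2-b^2|}2\Big)^k.$$

Combine (7) and (8), then apply the third claim of Lemma 3 and Jensen's inequality:

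$$\begin{aligned}q^N\big|F(\zeta,\zeta)e^{-c\,\zeta\cdot\zeta}\big|\,\frac{e^{-(|X|^2+|Y|^2)/2}}{(2\pi)^k}&\le\exp\int\ln\Psi(z(a),z(b))\,d\omega\\&=(1-q^2)^{-k}\exp\int\ln\big[J(a,b)\,\Psi(z(a),z(b))\big]d\omega\\&\le(1-q^2)^{-k}\int J(a,b)\,\Psi(z(a),z(b))\,d\omega.\end{aligned}$$

Now integrate over $(X,Y)$ with respect to Lebesgue measure. For $a=e^{i\phi}$ and $b=e^{i\psi}$, the linear map $(X,Y)\mapsto(z(a),z(b))$ has absolute determinant $|\sin(\phi-\psi)|^k=J(a,b)$. So for each $(a,b)$ the last integrand integrates to $\iint\Psi\,dy\,dy'=\iint|F|\,d\sigma\,d\sigma$. Tonelli's theorem finishes the proof. □

### 4.2. The Lower Bound

**Theorem 2** *Let $k,m\ge1$, and let $P$ be any nonzero real polynomial of degree at most $m$ on $\mathbb R^k$. For $0\le\alpha\le\pi/2$,*

$$S_P(\alpha)\ge\tan^m(\alpha/2).$$

*Hence every hash function of Definition 1 has collision probability at most $\frac12-\frac12\tan^m(\alpha/2)$ at angle $\alpha$.*

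**Proof (Step 1) Choose the multiplier.** Fix $n\ge0$ and put $D=\binom{n+k}k$. The measure $d\mu=|P|\,d\sigma$ has finite moments and an almost everywhere positive density. So the real polynomials of degree at most $n$ have an orthonormal basis $\varphi_1,\dots,\varphi_D$ in $L^2(\mu)$. The kernel $K(y,y')=\sum_j\varphi_j(y)\varphi_j(y')$ satisfies

$$\int K(y,y)\,d\mu=D,\qquad\iint K(y,y')^2\,d\mu\,d\mu=D.\tag{9}$$

Set

$$g(y)=P(y)K(y,y)e^{-c\,y\cdot y/2},\qquad F(y,y')=P(y)P(y')K(y,y')^2.$$

The first identity in (9) gives $\mathbf E[\operatorname{sgn}P(X)\,g(X)]=D$.

The polynomial $F$ has degree at most $m+2n$ in each argument, and $g(\zeta)^2=F(\zeta,\zeta)e^{-c\,\zeta\cdot\zeta}$. Lemma 4 and the second identity in (9) give

$$\mathbf E|g(\zeta)|^2\le q^{-m-2n}(1-q^2)^{-k}D.$$

By Lemma 2, for every $n\ge0$,

$$S_P(\alpha)\ge q^m\binom{n+k}kq^{2n}(1-q^2)^k.\tag{10}$$

**(Step 2) Choose its degree.** The numbers $\pi_n=\binom{n+k}kq^{2n}(1-q^2)^{k+1}$ form a negative binomial distribution with mean $M=(k+1)c/2$. By Markov's inequality, at least half of its mass lies on $0\le n\le2M$. Hence some $\pi_n$ is at least $1/(4M+2)$, and (10) implies

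$$S_P(\alpha)\ge\frac{q^m}{2+2c(k+1)}.\tag{11}$$

**(Step 3) Remove the dimension.** Apply (11) to the product of $L$ copies of $P$ on disjoint sets of variables. This product has $kL$ variables, degree at most $mL$, and stability $S_P(\alpha)^L$. Therefore

$$S_P(\alpha)\ge q^m\big(2+2c(kL+1)\big)^{-1/L}.$$

Letting $L\to\infty$ gives $S_P(\alpha)\ge q^m$. The collision bound follows from (2). □

Theorems 1 and 2 together prove (1).

### 4.3. Learnt Hash Functions

Learnt projection vectors need not be Gaussian or rotation invariant. Theorem 2 still applies, because it holds for each polynomial separately.

**Theorem 3** *Let $h=\operatorname{sgn}P$, where $P$ is drawn from any distribution on the nonzero homogeneous polynomials of degree at most $m$ on $\mathbb R^d$. Let $0<r<\pi/2$, and suppose that $\Pr[h(\mathcal P_w)=h(x)]\ge p_1$ for all unit vectors with $\alpha_{w,x}\le r$. Then for every $0<\delta<r$ with $\sqrt d\sin\delta\ge2$,*

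$$p_1\le\frac12-\frac12\tan^m\frac{r-\delta}2+e^{-(\sqrt d\sin\delta-2)^2/2}.\tag{12}$$

*If $r$ is fixed, $m\to\infty$ through even values and $d/m\to\infty$, then the supremum $p_1^*$ over all such families satisfies*

$$\Big(\frac12-p_1^*\Big)^{1/m}\longrightarrow\tan\frac r2.$$

*The same limit holds if only products of $m$ linear forms are allowed.*

**Proof** Take $\alpha=r-\delta$ and $k=d$. Let $w$ and $x$ be the normalizations of $X$ and $tX+sY$, drawn independently of $P$. By homogeneity, normalizing does not change the bits. Applying Theorem 2 to each $P$ shows that this random pair collides with probability at most $\frac12-\frac12q^m$. By hypothesis, it collides with probability at least $p_1-\Pr[\alpha_{w,x}>r]$.

Split $Y$ into its components along $X$ and orthogonal to $X$. This shows that $\tan\alpha_{w,x}$ has the law of $\big|t|A|+s\eta\big|/(s|C|)$, where $A,\eta,C$ are independent standard Gaussians of dimensions $d$, $1$ and $d-1$. Hence $\Pr[\alpha_{w,x}>r]\le\Pr[\Phi>0]$, where

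$$\Phi=(t|A|+s|\eta|)\cos r-s|C|\sin r.$$

The function $\Phi$ is 1-Lipschitz in $(A,\eta,C)$. We have $\mathbf E|A|\le\sqrt d$ and $\mathbf E|\eta|\le1$. Since $\operatorname{Var}|C|\le1$, we also have $\mathbf E|C|\ge\sqrt{d-2}\ge\sqrt d-\sqrt2$. Thus

$$\mathbf E\Phi\le-\sqrt d\sin\delta+\cos r+\sqrt2\sin r\le2-\sqrt d\sin\delta.$$

Gaussian concentration [5] states that $\Pr[\Phi\ge\mathbf E\Phi+v]\le e^{-v^2/2}$ for $v\ge0$. This proves (12).

For the limit, choose $\delta=(m/d)^{1/4}\to0$. The last term of (12) is then $e^{-(1/2+o(1))\sqrt{md}}$. It is negligible beside the middle term because $\sqrt{md}/m\to\infty$. So the lower limit is at least $\tan(r/2)$. Planar multilinear hashing gives the matching upper limit by Theorem 1. □

Some assumption on the dimension is needed. For $d=m=2$, a uniformly random orthonormal pair of projections has collision probability $1-2\alpha/\pi$, which exceeds $1/2$ at small angles.

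## 5. Comparisons

### 5.1. Multilinear Order

The next statement measures the possible improvement over MH in terms of its order.

**Corollary 1** *Every nonzero $P$ of degree at most $m$ satisfies $S_P(\alpha)\ge(2\alpha/\pi)^{\pi m/2}$ on $[0,\pi/2]$. Thus MH of any even order at least $\pi m/2$ collides at least as often as every order-$m$ function of Definition 1, at every angle. The constant $\pi/2$ cannot be reduced.*

**Proof** Since $\sin u\ge2u/\pi$ on $[0,\pi/2]$,

$$\ln\frac1q=\int_\alpha^{\pi/2}\frac{du}{\sin u}\le\frac\pi2\ln\frac\pi{2\alpha}.$$

Theorem 2 gives the bound. The ratio of the two sides tends to $1$ as $\alpha\to\pi/2$. So for each $\lambda<\pi/2$ there is an angle with $q<(2\alpha/\pi)^\lambda$. At that angle, Theorem 1 gives $S_{P_m}(\alpha)<(2\alpha/\pi)^{\lambda m}$ for all large $m$. □

Near the hyperplane, planar hashing already improves on MH at small orders. By (4) and (5), for even $m$,

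$$S_{P_m}(\alpha)\sim\frac8{\pi^2}\binom m{m/2}^{-1}\alpha^m\qquad(\alpha\to0).$$

This coefficient equals $(2/\pi)^m$ at $m=2$. Passing from $m$ to $m+2$ multiplies it by $\frac{m+2}{4(m+1)}\le\frac13<\frac4{\pi^2}$, so it is smaller than that of MH for every even $m\ge4$. Table 2 evaluates it at the orders used in [9].

Table 2. The coefficient of $\alpha^m$ in $S_P(\alpha)$ as $\alpha\to0$. Smaller values mean more collisions.

| | $m=4$ | $m=8$ | $m=16$ |
|---|---|---|---|
| MH | $0.164$ | $0.0270$ | $7.28\times10^{-4}$ |
| Planar MH | $0.135$ | $0.0116$ | $6.30\times10^{-5}$ |
| Lower bound | $0.0625$ | $0.00391$ | $1.53\times10^{-5}$ |

### 5.2. Low-Degree Weight

Theorem 2 also constrains the Hermite spectrum of a threshold function. Let $W_\ell(P)=\sum_{|\kappa|\le\ell}f_\kappa^2$ for $f=\operatorname{sgn}P$. Moment comparison gives $W_m\ge e^{-2m}$, and Kane's bound gives constant weight up to level $O(m^2)$. The following covers the range between them.

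**Corollary 2** *For every nonzero $P$ of degree at most $m$ and every integer $\ell$ with $5m\le\ell\le m^2$,*

$$W_\ell(P)\ge\tfrac12e^{-5m^2/\ell},\qquad\text{while}\qquad W_\ell(P_m)\le2\sqrt{m+1}\,e^{-m^2/(2\ell)}.$$

**Proof** Write $q=e^{-\tau}$, so that $t=1/\cosh\tau$. For $0<\tau\le1$ we have $\frac25\tau^2\le\ln\cosh\tau\le\frac12\tau^2$.

Take $\tau=5m/\ell$. By (3) and Theorem 2,

$$W_\ell(P)\ge q^m-t^\ell\ge e^{-m\tau}-e^{-2m\tau}\ge\tfrac12e^{-m\tau},$$

because $m\tau\ge5$. For the second bound, take $\tau=m/\ell$, and combine $W_\ell(P_m)\le t^{-\ell}S_{P_m}(\alpha)$ with Theorem 1. □

## 6. Conclusions

Among signs of degree-$m$ polynomials in Gaussian projections, the best collision probability approaches $1/2$ at the exponential rate $\tan(\alpha/2)$. Products of linear forms achieve this rate when their projections are equally spaced in one random plane. When the dimension is much larger than $m$, learning the projections cannot improve the rate guaranteed over all near pairs. The factor $2\sqrt{m+1}$ between the two sides of (1) remains open.

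## References

[1] S. J. L. van Eijndhoven and J. L. H. Meyers. New orthogonality relations for the Hermite polynomials and related Hilbert spaces. *J. Math. Anal. Appl.*, 146:89–98, 1990.

[2] C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14:35–50, 1994.

[3] P. Jain, S. Vijayanarasimhan, and K. Grauman. Hashing hyperplane queries to near points with applications to large-scale active learning. In *NIPS*, 2010.

[4] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20:389–412, 2011.

[5] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[6] T. Laarhoven. Polytopes, lattices, and spherical codes for the nearest neighbor problem. In *ICALP*, 2020.

[7] L. Larsson-Cohn. $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. *Ark. Mat.*, 40:133–144, 2002.

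[8] W. Liu, J. Wang, Y. Mu, S. Kumar, and S.-F. Chang. Compact hyperplane hashing with bilinear functions. In *ICML*, 2012.

[9] X. Liu, X. Fan, C. Deng, Z. Li, H. Su, and D. Tao. Multilinear hyperplane hashing. In *IEEE CVPR*, 2016.

[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[11] Sharp moment comparisons for Gaussian chaoses. arXiv:2612.29892, 2026.
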